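\documentclass[11pt,letterpaper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{setspace}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=red]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb E}

\title{On the Optimality of the Sierpi\'nski Plan: A Telescoping Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\onehalfspacing
\maketitle

\begin{abstract}
Let $f(x)=\sum_{i\geq1}a_ix_i$, where $x_i$ are the binary digits of $x$ and each coefficient dominates the sum of the later ones. Gvozdev and Kolesnikov proved that the maximum of $\E[f(X)f(Y)f(Z)]$ over pairwise independent uniform random variables is attained by a distribution supported on the Sierpi\'nski tetrahedron. We derive their theorem from a single telescoping inequality, with no use of compactness, symmetrization or duality. The argument allows non-strict domination. It also gives the optimal value, uniqueness of the maximizer when the coefficients are positive, and a dual solution for every admissible sequence of coefficients.
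\end{abstract}

\section{Introduction}

Pairwise independence of three random variables with given distributions fixes the expected product of any two of them, but leaves the expected product of all three undetermined. Finding its largest value is an optimal transport problem with prescribed two-dimensional marginals. Let $\mathcal P_\lambda$ be the set of joint distributions of three pairwise independent random variables, each uniform on $[0,1]$. Gladkov, Kolesnikov and Zimin \cite{GKZ19} showed that $\int xyz\,d\pi$ is maximized over $\mathcal P_\lambda$ by a measure on the Sierpi\'nski tetrahedron, and they proved its uniqueness in \cite{GKZ22}. Gvozdev and Kolesnikov \cite[Theorem~4.1]{GK26} showed that the same measure solves
\begin{equation}\label{eq:problem}
    \int_{[0,1]^3}f(x)f(y)f(z)\,d\pi\longrightarrow\max_{\pi\in\mathcal P_\lambda},
    \qquad f(x)=\sum_{i\geq1}a_ix_i,
\end{equation}
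where $x_i$ are the binary digits of $x$, and the coefficients are nonnegative and satisfy $a_n>\sum_{i>n}a_i$ for all $n\geq 1$.

Two methods have been applied to this problem. The first comes from \cite[Section~5]{GKZ19} and is the one used for \cite[Theorem~4.1]{GK26}. A maximizer is obtained by weak compactness and averaged over a group of reflections. Comparison with a modified plan shows that it has no mass in four of the eight octants. This is repeated in dyadic subcubes of every size, and a weak limit is taken. The second method is to construct a dual potential and verify it. This was done for $f(x)=x$ in \cite[Section~6]{GKZ19} and for geometric coefficients $a_i=a^{-i}$ in \cite[Theorem~4.2]{GK26}. Both constructions use self-similarity of the cost and do not cover general coefficients.

In this note, we prove the general theorem by summing the inequalities
$$
    \E|P_n|\leq a_n^3+\E|P_{n+1}|,
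$$
where $P_n$ is the product of the $n$-th tails of three Rademacher series. Each inequality is obtained by multiplying out three brackets, and each is an equality for the Sierpi\'nski plan. The proof works with one arbitrary admissible plan and never modifies it.

The closest earlier argument is the proof of \cite[Theorem~4.2]{GK26}. We take from it the idea of writing the absolute value of the centered function as a constant plus a signed tail and expanding the triple product. For geometric coefficients, our inequality is an integrated form of the recursion found there. The simplification comes from taking expectations first and working with the tails themselves. The potential, the shift operator and the analysis of its invariant sets are then unnecessary, and so is self-similarity. Bounding an expected product by the expected product of absolute values is also the starting point of \cite[Lemma~3.1]{BCRV23}, where only one-dimensional marginals are prescribed. No result of these papers is used in our proofs.

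Section~\ref{section:prelim} defines the Sierpi\'nski plan, and Section~\ref{section:binary} introduces the tails. The theorem is proved in Subsection~\ref{section:primal}. Everything after that proof, including the dual solution in Subsection~\ref{section:dual}, is a by-product of the same computation.

\section{Preliminaries}\label{section:prelim}

We write $x=\sum_{i\geq1}2^{-i}x_i$ with $x_i\in\{0,1\}$, choosing the terminating expansion when there are two. Under the Lebesgue measure $\lambda$ on $[0,1]$, the \textit{Rademacher functions}
$$
    r_i(x):=2x_i-1,\qquad i\geq1,
$$
are independent signs with mean zero. The symbol $\oplus$ stands for digitwise addition modulo~$2$.

\begin{definition}
Let $D:=\{(1,0,0),(0,1,0),(0,0,1),(1,1,1)\}$. The \textit{Sierpi\'nski tetrahedron} is the compact set of all sums $\sum_{i\geq1}2^{-i}d_i$ with $d_i\in D$. The \textit{Sierpi\'nski plan} $\pi_S$ is the distribution of this sum when the $d_i$ are independent and uniform on $D$.
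\end{definition}

Any two coordinates of $d_i$ are independent fair bits, so $\pi_S\in\mathcal P_\lambda$. Every element of $D$ has an even number of zeros, so $\pi_S$-almost everywhere
\begin{equation}\label{eq:parity}
    r_i(x)r_i(y)r_i(z)=1\qquad\text{for all }i\geq1.
\end{equation}
These relations give $z=1-(x\oplus y)$. Hence $\pi_S$ is the image of $\lambda\otimes\lambda$ under $(x,y)\mapsto(x,y,1-(x\oplus y))$, and no other plan in $\mathcal P_\lambda$ satisfies \eqref{eq:parity} almost everywhere.

\section{Binary Expansion Functions and Their Tails}\label{section:binary}

From now on, $f(x)=\sum_{i\geq1}a_ix_i$, where the $a_i$ are nonnegative real numbers satisfying the weak domination condition
\begin{equation}\tag{WDom}\label{ass:wdom}
    a_n\geq\sum_{i>n}a_i\qquad\text{for all }n\geq1.
\end{equation}
In particular, they are summable. Every sequence allowed in \cite[Theorem~4.1]{GK26} satisfies this condition, and so does $a_i=2^{-i}$.

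\begin{definition}
Put $a_0:=\sum_{i\geq1}a_i$ and $r_0:=1$. For $n\geq0$, the \textit{tail} $F_n$ and the \textit{signed tail} $h_n$ are
$$
    F_n:=\sum_{i\geq n}a_ir_i,\qquad h_n:=r_nF_{n+1}.
$$
\end{definition}

With this choice of $a_0$ and $r_0$, we have $F_0=2f$, and \eqref{ass:wdom} holds for $n=0$ as well.

\begin{proposition}\label{prop:tails}
For every $n\geq0$,
$$
    |F_n|=r_nF_n=a_n+h_n
    \qquad\text{and}\qquad
    \int_0^1h_n\,d\lambda=0.
$$
\end{proposition}

\begin{proof}
Since $r_n^2=1$, we have $r_nF_n=a_n+h_n$. This is nonnegative because $|h_n|\leq\sum_{i>n}a_i\leq a_n$, so it equals $|F_n|$. The integral vanishes because $\int r_nr_i\,d\lambda=0$ for $i>n$.
\end{proof}

\section{The Transport Problem with Binary Expansion Costs}

\subsection{Primal Problem}\label{section:primal}

\begin{theorem}\label{theorem:main}
Every $\pi\in\mathcal P_\lambda$ satisfies
\begin{equation}\label{eq:bound}
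    \int_{[0,1]^3}f(x)f(y)f(z)\,d\pi\leq\frac18\sum_{n\geq0}a_n^3,
\end{equation}
with equality for $\pi=\pi_S$. In particular, problem \eqref{eq:problem} has a maximizer supported on the Sierpi\'nski tetrahedron.
\end{theorem}

\begin{proof}
Let $(X,Y,Z)$ have distribution $\pi$, and put
$$
    P_n:=F_n(X)F_n(Y)F_n(Z),\qquad \sigma_n:=r_n(X)r_n(Y)r_n(Z)\in\{-1,1\}.
$$
By Proposition~\ref{prop:tails},
\begin{equation}\label{eq:brackets}
    |P_n|=\sigma_nP_n=\bigl(a_n+h_n(X)\bigr)\bigl(a_n+h_n(Y)\bigr)\bigl(a_n+h_n(Z)\bigr).
\end{equation}
Multiply out the brackets. The variables $h_n(X),h_n(Y),h_n(Z)$ are centered and pairwise independent, so the terms containing one or two of them have mean zero. The product of all three is $\sigma_nP_{n+1}$. Therefore
\begin{equation}\label{eq:step}
    \E|P_n|=a_n^3+\E[\sigma_nP_{n+1}]\leq a_n^3+\E|P_{n+1}|.
\end{equation}
Since $|P_0|=8f(X)f(Y)f(Z)$ and $P_n\to0$ uniformly, summing over $n\geq0$ gives \eqref{eq:bound}.

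If $\pi=\pi_S$, then all $\sigma_n$ equal $1$ almost surely by \eqref{eq:parity}, and all $P_n$ are nonnegative by \eqref{eq:brackets}. Hence \eqref{eq:step} is an equality for every $n$, and so is \eqref{eq:bound}.
\end{proof}

This completes the proof of \cite[Theorem~4.1]{GK26}. The equality case of \eqref{eq:step} also gives uniqueness.

\begin{corollary}
If all $a_i$ are positive, as they are under strict domination, then $\pi_S$ is the only maximizer in \eqref{eq:problem}.
\end{corollary}

\begin{proof}
For a maximizer, \eqref{eq:step} is an equality for every $n$, so almost surely
$$
    \sigma_nP_{n+1}=|P_{n+1}|=\sigma_{n+1}P_{n+1}.
$$
If $x$ is not a dyadic rational, then for each $n$ the signs $r_i(x)$, $i>n$, take both values. Hence $|h_n(x)|<\sum_{i>n}a_i\leq a_n$ and $F_n(x)\neq0$. Thus almost surely no $P_n$ vanishes, and $1=\sigma_0=\sigma_1=\cdots$. This is \eqref{eq:parity}, which determines $\pi_S$.
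\end{proof}

\begin{corollary}
The minimum of $\int f(x)f(y)f(z)\,d\pi$ over $\mathcal P_\lambda$ equals $\frac18\bigl(a_0^3-\sum_{n\geq1}a_n^3\bigr)$. It is attained by the image of $\lambda\otimes\lambda$ under $(x,y)\mapsto(x,y,x\oplus y)$.
\end{corollary}

\begin{proof}
The reflection $z\mapsto1-z$ acts bijectively on $\mathcal P_\lambda$. Since $f(1-z)=a_0-f(z)$ almost everywhere and $\int f\,d\lambda=a_0/2$, it turns a plan of cost $I$ into a plan of cost $a_0^3/4-I$. Now apply Theorem~\ref{theorem:main}.
\end{proof}

\begin{example}
For $a_i=a^{-i}$ with $a\geq2$, the maximum and the minimum are
$$
    \frac18\left(\frac1{(a-1)^3}\pm\frac1{a^3-1}\right).
$$
The case $a=2$ gives the sharp bounds $\frac3{28}\leq\E[XYZ]\leq\frac17$ for pairwise independent uniform variables. Condition \eqref{ass:wdom} is preserved by convergent sums with nonnegative weights, and optimality of $\pi_S$ is preserved by uniform limits of $f$. Hence $\pi_S$ is optimal on the whole closed cone generated by these functions, which is \cite[Corollary~4.3]{GK26}.
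\end{example}

\begin{remark}
The proof of Theorem~\ref{theorem:main} applies to any number $d\geq2$ of factors, which may be different. Let $f_j(x)=\sum_{i\geq1}a_{j,i}x_i$, $1\leq j\leq d$, have nonnegative coefficients satisfying \eqref{ass:wdom}, and put $a_{j,0}:=\sum_{i\geq1}a_{j,i}$. Let $U_1,\dots,U_d$ be uniform on $[0,1]$, with any $d-1$ of them independent. Then \eqref{eq:brackets} has $d$ brackets, all terms of the expansion except the first and the last have mean zero, and we obtain
$$
    \E\prod_{j=1}^df_j(U_j)\leq2^{-d}\sum_{n\geq0}\prod_{j=1}^da_{j,n}.
$$
Equality holds when the digits of $U_d$ are defined by $r_i(U_d)=r_i(U_1)\cdots r_i(U_{d-1})$.
\end{remark}

\subsection{Dual Problem}\label{section:dual}

In its symmetric form, the dual of \eqref{eq:problem} is to minimize $3\int_{[0,1]^2}\Phi\,dx\,dy$ over symmetric integrable functions $\Phi$ such that
\begin{equation}\label{eq:dual}
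    \Phi(x,y)+\Phi(y,z)+\Phi(z,x)\geq f(x)f(y)f(z)\qquad\text{on }[0,1]^3.
\end{equation}
Integration against $\pi_S$ shows that such a function is optimal if \eqref{eq:dual} is an equality $\pi_S$-almost everywhere. We find one by collecting the terms of \eqref{eq:brackets} that involve at most two variables.

\begin{theorem}
The function $\Phi:=\frac18\sum_{n\geq0}\varphi_n$, where
$$
    \varphi_n(x,y):=a_nh_n(x)h_n(y)+\frac{a_n^2}{2}\bigl(h_n(x)+h_n(y)\bigr)+\frac{a_n^3}{3},
$$
solves the dual problem.
\end{theorem}

\begin{proof}
The series converges uniformly, since $|\varphi_n|\leq\frac73a_n^3$. Regard $P_n$ and $\sigma_n$ as functions of $(x,y,z)$. By \eqref{eq:brackets},
$$
    \varphi_n(x,y)+\varphi_n(y,z)+\varphi_n(z,x)=|P_n|-\sigma_nP_{n+1}\geq|P_n|-|P_{n+1}|,
$$
with equality wherever \eqref{eq:parity} holds. Summing over $n\geq0$ gives \eqref{eq:dual}, with equality $\pi_S$-almost everywhere.
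\end{proof}

\begin{remark}
For $a_i=a^{-i}$, we have $h_n(x)=a^{-n}g(T^nx)$, $n\geq1$, in the notation of \cite[Theorem~4.2]{GK26}. The sum $\sum_{n\geq1}\varphi_n$ is then the potential $H$ of Gvozdev and Kolesnikov, so the formula above extends theirs to all sequences satisfying \eqref{ass:wdom}.
\end{remark}

\end{document}
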